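\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{PU Matrix Completion under Unknown Row and Column Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) matrix completion, a matrix $M$ of bounded nuclear norm is quantized to zeros and ones, and only some of the ones are shown. The guarantees of Hsieh, Natarajan and Dhillon require every one to be shown with the same known probability. We let this probability be the product of an unknown row factor and an unknown column factor, each of which may increase with the entry of $M$ in its own unknown way. We give a polynomial-time estimator whose error is $O\big((\tau+\log d)/\sqrt d\big)$ for fixed slope, margin and exposure-ratio parameters. Here $\tau=\|M\|_*/\sqrt{mn}$, and $d\ge2$ is the number of samples per row and column. The bound applies to the observation probabilities when quantization is random, and to the binary matrix itself when quantization is by thresholding. For $\tau\ge\log d$ it matches a lower bound that holds even for uniform, known exposure. In the original model, the same estimator replaces the factor $1/(1-\rho)$ in the main theorem of Hsieh et al.\ by $1/\sqrt{1-\rho}$, up to an exponentially small term. The overall sampling ratio $1-\rho$ need not be known. Finally, without the product structure the binary matrix can still be recovered at the same rate, but not in polynomial time if random local functions are pseudorandom.
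\end{abstract}

\section{Introduction}
A social network records friendships and a recommender system records likes. Neither records the opposite, so a blank entry may be a true zero or a one that nobody has seen. Hsieh, Natarajan and Dhillon \cite{HND} formalized this as PU matrix completion. A matrix $M\in[0,1]^{m\times n}$ with $\|M\|_*\le t$ produces a binary matrix $Y$, by coin flips or by thresholding, and each one of $Y$ is revealed with probability $1-\rho$. For coin flips, their main theorem gives an estimator with mean squared error
\begin{equation}\label{eq:old}
O\left(\frac{t\sqrt{m+n}}{(1-\rho)mn}+\frac{\sqrt{\log(2/\delta)}}{(1-\rho)\sqrt{mn}}\right)
\end{equation}
with probability $1-\delta$. They state a similar bound for thresholding.

Both of their methods undo the missingness with a correction computed from the single number $\rho$. In applications, however, the chance that a one is revealed, which we call its \emph{exposure}, is neither constant nor known. Active users, popular items and strong preferences are all seen more often. These effects cannot be read off the degrees, since a user with few likes may be either inactive or hard to please. Fitting them jointly with $M$ is a nonconvex problem with $m+n$ unknown functions. Can an efficient method still do as well as if the exposure were uniform and known?

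We show that it can, up to an additive term that is dominated once $\tau\ge\log d$. Our method never estimates the exposure. It visits the entries in turn, predicts each before reading it, and keeps the residuals nearly uncorrelated with a family of test functions. The main step is to show that one fixed, tractable family contains an approximate inverse of every admissible system of row and column distortions. The paper makes four contributions.
\begin{enumerate}
\item We prove a recovery guarantee under unknown row, column and value dependent exposure (Theorem \ref{thm:main1}). In the model of \cite{HND} it implies \eqref{eq:old} for all parameter values, and it improves both terms by a factor $\sqrt{1-\rho}$ up to an exponentially small remainder.
\item We recover the thresholded matrix under the same exposure model, even if every row has its own unknown threshold (Theorem \ref{thm:main2}). A lower bound shows when both results are optimal (Theorem \ref{thm:lower}).
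\item We remove the need to know the overall sampling ratio (Theorem \ref{thm:adapt}). This bypasses the choice of the bias parameter, which \cite{HND} left open.
\item For arbitrary exposure we show that the statistical rate is unchanged, while efficient recovery is impossible under a cryptographic assumption (Theorem \ref{thm:arb}).
\end{enumerate}

\paragraph{Outline of the paper.} Section \ref{sec:settings} gives the model and the obstacles to existing methods. Section \ref{sec:alg} presents the estimator and the main results, and Section \ref{sec:ext} weakens the assumptions further. Section \ref{sec:opt} concerns computation.

\paragraph{Related Work.}
For coin flips with uniform known exposure, the order $\tau/\sqrt d$ is not new. Up to logarithms or restrictions on the sampling ratio, it follows from the analysis of spectral estimators \cite{KLT,Cha}; see \cite{MD} for Poisson noise. One-bit matrix completion \cite{DPBW} treats a known link function, as does its use for estimating propensities \cite{MC}. The PU model of \cite{HSS} retains a single rate $\rho$.

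The closest results on unknown distortions concern one function shared by all entries. Ganti, Balzano and Willett \cite{GBW} study an unknown monotone Lipschitz transform of a low-rank matrix. Their bound needs about $(mn)^{2/3}$ samples and contains a distortion term that does not decrease with the sample size. Bhattacharya and Chatterjee \cite{BC} prove consistency when missingness is an unknown function of the entry. Row-specific monotone transforms \cite{KAG} and item-specific exposure \cite{LCMB} have been used in recommender systems without recovery rates. We know of no earlier polynomial-time guarantee for unknown nonlinear distortions of both rows and columns.

Our tools come from online learning. Choosing a forecast as a root of a test function is defensive forecasting \cite{VTS}. Calibration was used to handle a single unknown link in \cite{GHKRW,GGKS}; see also \cite{KKKS,HTY}. The outer loop of our algorithm follows Okoroafor, Kleinberg and Kim \cite{OKK}. Its inner learners use random playout \cite{CS,RSS}, which we adapt to sparse observations. The logarithmic cost of comparison matrices is classical \cite{KP} and was exploited for online prediction in \cite{HKS}. What we add is the reduction of $m+n$ interacting unknown links to linear matrix prediction (Lemma \ref{lem:test}), with an analysis that loses no logarithm of the dimension.

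\section{Problem Settings}\label{sec:settings}
Throughout, $M\in[0,1]^{m\times n}$ and $\|M\|_*\le t$. A one of $Y$ at position $(i,j)$ is revealed with probability
\begin{equation}\label{eq:exposure}
\omega_{ij}=p\,a_i(M_{ij})\,b_j(M_{ij}),
\end{equation}
where $p\in(0,1]$ and $a_i,b_j:[0,1]\to[0,1]$ are unknown nondecreasing functions. The binary matrix $A$ marks the revealed ones. Its entries are independent, as in the analysis of \cite{HND}, whose model is the case $a_i=b_j=1$, $p=1-\rho$. We write
\[
N=mn,\qquad \nu=m+n,\qquad d=pN/\nu,\qquad \tau=t/\sqrt N .
\]
If $M$ has rank $r$, we may take $\tau=\sqrt r$. We let $t$ grow with the dimensions, since a matrix with entries of constant order has $\|M\|_*\gtrsim\sqrt N$. The letter $C$ denotes universal constants, $I(\cdot)$ is an indicator, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms.

Both settings below have the form
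\begin{equation}\label{eq:model}
\Pr(A_{ij}=1)=pF_{ij},\qquad F_{ij}=G_{ij}(M_{ij}),\qquad G_{ij}(x)=g_i(x)h_j(x),
\end{equation}
with unknown nondecreasing $g_i,h_j:[0,1]\to[0,1]$. We do not assume continuity. The difficulty of an entry is measured by the slope
\[
L_{ij}=\max\Big\{1,\ \sup_{x\ne M_{ij}}\frac{|G_{ij}(x)-F_{ij}|}{|x-M_{ij}|}\Big\}\in[1,\infty].
\]

\subsection{Non-deterministic setting}
Here $Y_{ij}$ is Bernoulli with mean $M_{ij}$, so \eqref{eq:model} holds with $g_i(x)=xa_i(x)$ and $h_j=b_j$. If $a_i$ and $b_j$ are $L$-Lipschitz, then $L_{ij}\le1+2L$. Unknown exposure cannot be separated from $M$: halving a row of $M$ has the same effect as halving its exposure. The target is therefore $F$, which determines the law of the data. In the model of \cite{HND}, $F=M$.

\paragraph{Hardness of applying nuclear norm methods:}
The matrix $F$ can be much more complex than $M$. Let $H$ be a Hadamard matrix of order $k$, let $J$ be the all-ones matrix of that order, and put $m=n=k^2$ and
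\[
M=\tfrac14(2J\otimes J+H\otimes J+J\otimes H),\qquad a_i(x)=\max(0,2x-1),\qquad b_j=1 .
\]
Then $\|M\|_*\le n^{5/4}$ and $L_{ij}\le3$, but $F=\frac14(J+H)\otimes(J+H)$. By interlacing, $F$ has at least $(k-1)^2$ singular values of size at least $k/4$. Hence every estimate of nuclear norm $o(n^{3/2})$ has mean squared error at least $1/16-o(1)$, and bounds in terms of $\|F\|_*$ are vacuous. For constant $p$, our error on this example is $O(n^{-1/4})$.

\subsection{Deterministic setting}
Here $Y_{ij}=I(M_{ij}>q_i)$ for unknown thresholds $q_i\in[0,1]$, so $g_i(x)=I(x>q_i)a_i(x)$ and $h_j=b_j$. The target is $Y$ itself, and the loss is $R(\hat Y)=\frac1N\sum_{i,j}I(\hat Y_{ij}\ne Y_{ij})$. We say that $M$ has \emph{margin} $\gamma$ if $|M_{ij}-q_i|\ge\gamma$ for all $i,j$.

\paragraph{Hardness of recovery near the threshold:}
Any guarantee must depend on the distances $|M_{ij}-q_i|$. Take $m=n$, with all thresholds and exposures equal to $1/2$. Every binary $Y$ arises from $M_{ij}=\frac12+\frac1n(Y_{ij}-\frac12)$, and this matrix has $\|M\|_*\le n$. For uniformly random $Y$, every estimator has expected loss at least $1/4$. The second main result of \cite{HND} has no margin term and would give $O(n^{-1/2})$ here. It therefore cannot hold for general $t$ with a universal constant. Theorem \ref{thm:main2} supplies the missing dependence.

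\section{Proposed Algorithm for PU Matrix Completion}\label{sec:alg}
One algorithm serves both settings. In this section it is given $p$, an upper bound on the exposure, but not $t$, the slopes or the thresholds. Appendix \ref{sec:proofs} contains the proofs.

\subsection{Calibrated Matrix Completion for the Non-deterministic Setting (CalMC)}
Suppose for a moment that $G_{ij}$ is a bijection. Then $T_{ij}(v)=M_{ij}-G_{ij}^{-1}(v)$ satisfies $(F_{ij}-v)T_{ij}(v)\ge(F_{ij}-v)^2/L_{ij}$. So predictions are accurate if their residuals are uncorrelated with $T$. We do not know $T$, but we will expand a substitute for it in fixed functions of $v$, with coefficient matrices of small nuclear norm.

Set
\[
\eps=(2+d)^{-1/2},\qquad K=\lceil4\pi\eps^{-3}\rceil,\qquad \theta(v)=\tfrac\eps2\log\max(v,\eps/2).
\]
Let $\phi_0=1$ and $\alpha_0=1$. Let $\phi_1,\phi_2,\dots$ list the functions $\sin(k\theta(v))$ and $\cos(k\theta(v))$ for odd $1\le k<K$. Give both functions of frequency $k$ the weight $\alpha_l=\frac6{\pi k}(1-k/K)$. Then
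\[
\Gamma:=1+\sum_{l\ge0}\alpha_l\le C\log(2+d).
\]
Extend $g_i,h_j$ to $[-1,2]$ by their values at $0$ and $1$. Let $\mu_{ij}(v)$ be the length of the set
\begin{equation}\label{eq:set}
\{x\in[-1,M_{ij}):G_{ij}(x)\ge v+\eps\}\ \cup\ \{x\in(M_{ij},2]:G_{ij}(x)\le v-\eps\}.
\end{equation}

\begin{lemma}\label{lem:test}
Under \eqref{eq:model} there are matrices $X^l$, with $X^0=M$ and with $\|X^l\|_\infty\le1$, $\|X^l\|_*\le\sqrt N$ for $l\ge1$, such that $T_{ij}(v)=\sum_{l\ge0}\alpha_l\phi_l(v)X^l_{ij}-\frac12$ has the following properties. For all $v\in[0,1]$, $|T_{ij}(v)|\le2$ and
\[
(F_{ij}-v)T_{ij}(v)\ \ge\ |F_{ij}-v|\,\mu_{ij}(v)-3\eps\ \ge\ \frac{(F_{ij}-v)^2}{L_{ij}}-4\eps .
\]
\end{lemma}

To compete with the unknown matrices $X^l$ we use the potential
\[
\Psi(S)=\max_{\|X\|_\infty\le1}\big\{\langle S,X\rangle-\lambda\|X\|_*\big\},\qquad\lambda=C_0\sqrt{p\nu}.
\]
It is convex and $1$-Lipschitz in $\|\cdot\|_1$. Let $Z$ have independent entries that equal $2$ and $-2$ with probability $p/2$ each, and $0$ otherwise.

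\begin{lemma}\label{lem:pot}
For a large enough universal $C_0$ and $p\nu\ge2$, we have $\E\Psi(Z)\le C(1+pN\exp(-p\nu))$.
\end{lemma}

Number the entries $e=1,\dots,N$ in any fixed order. Let $U_e$ be the matrix with a single one at $e$, and let $Z_{>e}$ be $Z$ with its first $e$ entries set to zero.

\paragraph{Algorithm CalMC.} If $p\nu<2$, return $\hat F=0$. Otherwise $pN\ge1$; set $\eta=(pN)^{-1/2}$ and $S_0^l=0$ for all $l$. For $e=1,\dots,N$:
\begin{enumerate}
\item For each $l$, define $f_e^l(u)=\E_Z\Psi(S^l_{e-1}+uU_e+Z_{>e})$ and $y_e^l=\frac12(f_e^l(1)-f_e^l(-1))$. By sampling (Section \ref{sec:opt}), compute $\hat y_e^l\in[-1,1]$ such that $|\hat y_e^l-y_e^l|$ has mean at most $2/\sqrt N$ given the past.
\item Form two functions from $[0,1]$ to $[-1,1]$:
\[
w_e^1(v)=\frac{\hat y_e^0-v}2,\qquad w_e^2(v)=\frac1\Gamma\Big(\sum_{l\ge0}\alpha_l\phi_l(v)\hat y_e^l-\frac12\Big).
\]
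Let $w_e$ be their average with weights proportional to $\exp\big(\eta\sum_{e'<e}r_{e'}w_{e'}^k(V_{e'})\big)$, $k=1,2$.
\item If $w_e(0)\le0$, set $V_e=0$. Otherwise, if $w_e(1)\ge0$, set $V_e=1$. Otherwise find $V_e\in[0,1]$ with $|w_e(V_e)|\le1/N$.
\item Read $A_e$. Set $r_e=A_e-pV_e$ and $S_e^l=S_{e-1}^l+r_e\phi_l(V_e)U_e$.
\end{enumerate}
Return the matrix $\hat F$ with entries $V_e$.

\medskip
Our bounds are stated in terms of
\[
\cE=\frac{\tau+\log(2+d)}{\sqrt d},\qquad \cE_\delta=\cE+\log(2+d)\sqrt{\frac{\log(2/\delta)}{pN}} .
\]
Note that $\cE_\delta\le3\cE$ whenever $\delta\ge\exp(-\nu)$.

\begin{theorem}[Main Result 1]\label{thm:main1}
Assume \eqref{eq:model} and let $\delta\in(0,1)$. CalMC runs in polynomial time, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1N\sum_{i,j}\frac{(\hat F_{ij}-F_{ij})^2}{L_{ij}}\le C\cE_\delta .
\end{equation}
If $F=M$ and $p=1-\rho$, the same output satisfies, with probability at least $1-\delta$,
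\begin{equation}\label{eq:uniform}
\frac{\|\hat F-M\|_F^2}{mn}\le C\left(\frac{t\sqrt{m+n}}{\sqrt{1-\rho}\;mn}+\sqrt{\frac{\log(2/\delta)}{(1-\rho)mn}}+\exp\big(-(1-\rho)(m+n)\big)\right).
\end{equation}
\end{theorem}

Since $\exp(-p\nu)\le1/(p\nu)\le1/(p\sqrt N)$, the bound \eqref{eq:uniform} implies \eqref{eq:old}. For an $n\times n$ matrix of rank $r$ and bounded slopes, \eqref{eq:main} tends to zero as soon as $pn/r\to\infty$. So for a dense $F$ and fixed $r$, any superlinear number of revealed ones suffices, although $2n$ functions are unknown. By comparison, \eqref{eq:old} with $t\asymp n$ requires more than $n^{3/2}$ ones.

\subsection{Calibrated Matrix Completion for the Deterministic Setting}
To recover $Y$ we round the output of CalMC. Some lower bound on the exposure is needed, because a one that is never shown looks like a zero.

\begin{theorem}[Main Result 2]\label{thm:main2}
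In the deterministic setting, suppose $a_i(x)b_j(x)\ge c>0$ for all $i,j,x$, and let $\hat Y_{ij}=I(\hat F_{ij}>c/2)$. With probability at least $1-\delta$,
\[
\frac1N\sum_{i,j}|M_{ij}-q_i|\,I(\hat Y_{ij}\ne Y_{ij})\le\frac{C\cE_\delta}c .
\]
On the same event, for every $\gamma>0$,
\[
R(\hat Y)\le\frac{\#\{(i,j):|M_{ij}-q_i|<\gamma\}}N+\frac{C\cE_\delta}{c\gamma}.
\]
\end{theorem}

No smoothness of $a_i$ or $b_j$ is required. A standard block construction, similar to those of \cite{KLT,DPBW}, gives a lower bound.

\begin{theorem}\label{thm:lower}
Let $p,\gamma\in(0,1/2]$, $d\ge1$ and $\tau\ge2$. In the deterministic setting with margin $\gamma$, known threshold $1-\gamma$ and known uniform exposure $p$, every real-valued estimator has
\[
\sup_M\ \frac1N\E\|\hat Y-Y\|_F^2\ge\frac1{256}\min\Big\{1,\frac\tau{\gamma\sqrt d}\Big\}.
\]
The same bound holds for estimating $F$ in the non-deterministic setting with $L_{ij}\le1/\gamma$, for one known choice of $a_i,b_j$.
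\end{theorem}

In this range, and for fixed $c$, both main results are therefore minimax optimal when $\tau\ge\log(2+d)$. For smaller $\tau$ they are within a factor $O(\log(2+d))$ of optimal. With $pN\asymp n\log n$ and $m=n$, that factor is $O(\log\log n)$.

\section{PU Matrix Completion under Weaker Assumptions}\label{sec:ext}

\subsection{Unknown sampling ratio}
Each prediction of CalMC is made before its entry is read, so several runs can be combined on the same data. Run CalMC with $2^{-k}$ in place of $p$, for every integer $0\le k\le\log_2N$. Let $x_e$ be the vector of rescaled predictions $2^{-k}V_e^{(k)}$. We combine them by the forecaster of Vovk, Azoury and Warmuth \cite{Vovk,AW}:
\[
\Sigma_e=\tfrac1N\mathrm{Id}+\sum_{e'\le e}x_{e'}x_{e'}^T,\qquad \hat P_e=x_e^T\Sigma_e^{-1}\sum_{e'<e}A_{e'}x_{e'} .
\]
The only input to $\hat P$ is $A$. For rounding, let $Q$ be a matrix nearest to $\hat P$ in Frobenius norm among those with all entries in $\{0\}\cup[c\vartheta,\vartheta]$ for some common $\vartheta\in[0,1]$.

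\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:model}, $d\ge1$ and $L_{ij}\le L$ for all $i,j$. Then
\[
\frac{\E\|\hat P-pF\|_F^2}{p^2N}\le CL\cE .
\]
In the deterministic setting with margin $\gamma$ and constant functions $a_i,b_j$ with $a_ib_j\ge c$, let $\hat Y_{ij}=I(Q_{ij}>0)$, and let $s$ be the number of ones in $Y$. Then $\E\min\{R(\hat Y),s/N\}\le C\cE/(c^4\gamma)$.
\end{theorem}

The loss is capped here at $s/N$, the loss of the zero matrix. For the model of \cite{HND} we have $c=1$, and the procedure uses none of $\rho$, $t$, $\gamma$ or the threshold.

\subsection{Arbitrary exposure}
We now drop \eqref{eq:exposure}. Consider the deterministic setting with a common threshold $q$ and margin $\gamma$, and assume only that $\omega_{ij}\ge p$. In this subsection $p$ is thus a \emph{lower} bound. Let $\varphi$ equal $0$ below $q-\gamma$, equal $1$ above $q+\gamma$, and be linear in between. Following the principle of choosing the smallest hypothesis that covers the positives \cite{LLYL}, take
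\begin{equation}\label{eq:cover}
\hat X\in\arg\min\Big\{\sum_{i,j}\varphi(X_{ij}):\ X\in[0,1]^{m\times n},\ \|X\|_*\le t,\ \varphi(X_{ij})=1\text{ if }A_{ij}=1\Big\}.
\end{equation}
For binary $M$ we can take $q=\gamma=1/2$, and this program is convex. In general it is not. Our hardness result uses the following form of Goldreich's conjecture on random local functions \cite{Gol,App}. Assumptions of this kind were applied to learning problems in \cite{DV}.

\begin{assumption}\label{as:prg}
There are a constant $k$ and a predicate $\chi:\{0,1\}^k\to\{0,1\}$ with the following property. Let $n=D^4$, let $x\in\{0,1\}^D$ be uniform, and let $I_1,\dots,I_n$ be independent uniform $k$-tuples of distinct elements of $[D]$. Given the tuples, every randomized polynomial-time algorithm distinguishes $(\chi(x_{I_j}))_{j\le n}$ from $n$ fair bits with advantage $o(1/n)$.
\end{assumption}

\begin{theorem}\label{thm:arb}
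(i) For any exposures $\omega_{ij}\ge p$, the estimate $\hat Y_{ij}=I(\hat X_{ij}>q)$ satisfies $\E R(\hat Y)\le C(\tau+1)/(\gamma\sqrt d)$.

(ii) Under Assumption \ref{as:prg} there are constants $p,\gamma,c_1>0$ for which the following holds. Over $n\times n$ instances with $q=1/2$, margin $\gamma$, $\|M\|_*\le2n^{5/4}$ and $\omega_{ij}\ge p$, every randomized polynomial-time estimator has worst-case risk $\E R(\hat Y)\ge c_1$ for all large $n$ of the form $D^4$.
\end{theorem}

On the class in (ii), part (i) gives error $O(n^{-1/4})$. Theorem \ref{thm:main2} gives the same order in polynomial time for product exposure. Under Assumption \ref{as:prg}, efficient recovery therefore requires some structure on the exposure, although statistical recovery does not.

\section{Optimization Techniques}\label{sec:opt}
Evaluating $\Psi$ means maximizing a concave Lipschitz function over a cube, which takes polynomial time at accuracy $N^{-1/2}$. To obtain $\hat y_e^l$, average
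\[
\tfrac12\big[\Psi(S_{e-1}^l+U_e+Z_{>e})-\Psi(S_{e-1}^l-U_e+Z_{>e})\big]
\]
over $N$ fresh copies of $Z$, evaluated to that accuracy, and clip the result to $[-1,1]$. The exact summands lie in $[-1,1]$ and have mean $y_e^l$. Hence the mean absolute error is at most $2/\sqrt N$, as required.

The function $\theta$ is $1$-Lipschitz, so $w_e$ is $K$-Lipschitz and bisection finds $V_e$ in $O(\log(KN))$ steps. In total CalMC evaluates $\Psi$ at $O(KN^2)$ points. The matrix $Q$ is found by minimizing a piecewise quadratic function of $\vartheta$ with $O(N)$ pieces. These costs are polynomial but far above those of the methods in \cite{HND}. We make no claim of scalability and report no experiments.

\section{Conclusions}
PU matrix completion does not require uniform or known exposure. Unknown monotone distortions of every row and every column can be handled in polynomial time, at the minimax rate of the uniform problem once $\tau\ge\log(2+d)$. For unstructured exposure the obstacle is computational, subject to Assumption \ref{as:prg}. We do not know whether efficient methods can avoid the logarithm for small $\tau$, or whether the dependence on the exposure ratio $c$ can be improved. A practical implementation also remains to be found.

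\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:test}}
\emph{A smooth comparison.} Let
\[
\sigma(z)=\frac12+\sum_{k\text{ odd},\,1\le k<K}\frac2{\pi k}\Big(1-\frac kK\Big)\sin kz .
\]
This is the convolution of the $2\pi$-periodic indicator of $(0,\pi)$ with the Fej\'er kernel. That kernel is a probability density on $[-\pi,\pi]$ bounded by $\pi/(2Ku^2)$ at $u$. Its mass on $|u|\ge\eps^2/4$ is therefore at most $4\pi/(K\eps^2)\le\eps$. Hence $0\le\sigma\le1$, and $|\sigma(z)-I(z>0)|\le\eps$ when $\eps^2/4\le|z|\le1$.

For $a,b,v\in[0,1]$, put $z=\theta(v)-\theta(a)-\theta(b)$. Since $-1/2\le\theta\le0$, we have $|z|\le1$. Write $\bar u=\max(u,\eps/2)$. Both $\bar v-v$ and $\bar a\bar b-ab$ lie in $[0,\eps/2]$. So if $|v-ab|\ge\eps$, then $\bar v-\bar a\bar b$ has the sign of $v-ab$ and size at least $\eps/2$. The logarithm has derivative at least one on $(0,1]$, so $z$ has that sign too, and $|z|\ge\eps^2/4$. Therefore
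\begin{equation}\label{eq:compare}
\big|\sigma(\theta(v)-\theta(a)-\theta(b))-I(v>ab)\big|\le\eps\qquad\text{if }|v-ab|\ge\eps .
\end{equation}

\emph{The expansion.} Put $\psi_{ij}(x)=\theta(g_i(x))+\theta(h_j(x))$ and define
\[
T_{ij}(v)=\int_{-1}^2\big[I(x<M_{ij})-\sigma(\theta(v)-\psi_{ij}(x))\big]\,dx .
\]
This is $M_{ij}+1$ minus a number in $[0,3]$, so $|T_{ij}|\le2$. Expanding $\sin(k\theta(v)-k\psi_{ij}(x))$ gives the stated form. The matrices attached to $\cos(k\theta(v))$ and $\sin(k\theta(v))$ have entries
\[
\frac13\int_{-1}^2\sin(k\psi_{ij}(x))\,dx\qquad\text{and}\qquad-\frac13\int_{-1}^2\cos(k\psi_{ij}(x))\,dx ,
\]
respectively. For fixed $x$, the complex matrix with entries $\exp(\sqrt{-1}\,k\psi_{ij}(x))$ has rank one and nuclear norm $\sqrt N$. Its real and imaginary parts thus have nuclear norm at most $\sqrt N$ and entries in $[-1,1]$. Averaging over $x$ preserves both bounds.

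\emph{The inequalities.} Drop the indices. If $|F-v|<\eps$, the set \eqref{eq:set} is empty by monotonicity, and $(F-v)T(v)\ge-2\eps$.

Suppose $F-v\ge\eps$. For $x\ge M$ we have $G(x)\ge v+\eps$, so the integrand is at least $-\eps$ by \eqref{eq:compare}. For $x<M$ it is nonnegative, and on the set \eqref{eq:set} it is at least $1-\eps$. Hence $T(v)\ge\mu(v)-3\eps$.

Suppose $v-F\ge\eps$. The integrand is then at most $\eps$ for $x<M$, at most $0$ for $x\ge M$, and at most $-1+\eps$ on the set \eqref{eq:set}. Hence $-T(v)\ge\mu(v)-3\eps$. Multiplying by $|F-v|\le1$ proves the first inequality in both cases.

Finally, if $u=(|F-v|-\eps)/L$ is positive, then $u\le1$. By the definition of $L$, the set \eqref{eq:set} contains $(M-u,M)$ or $(M,M+u)$. So $\mu(v)\ge(|F-v|-\eps)/L$ in all cases, which gives the second inequality. \qed

\subsection{Proof of Lemma \ref{lem:pot}}
We use Theorem 2.1 of \cite{LLV}, with their parameter $r=4$. Consider a graph on $\nu$ vertices with independent edges, whose largest edge probability is $D/\nu$. With probability at least $1-\nu^{-4}$, the following holds for every set of at most $10\nu/D$ vertices. If deleting the edges at these vertices leaves maximum degree $D'$, then the new adjacency matrix is within $C(\sqrt D+\sqrt{D'})$ of the expected original one in spectral norm.

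If $\|W\|\le\lambda$, then $\Psi(Z)\le\|Z-W\|_1$ by duality. Write $Z=2(B^+-\E B^+)-2(B^--\E B^-)$, where $B^\pm_{ij}=I(Z_{ij}=\pm2)$. It suffices to find, for $B=B^\pm$, a random $W$ with $\|W\|\le\lambda/4$ and $\E\|B-\E B-W\|_1\le C(1+pN\exp(-p\nu))$.

View $B$ as a bipartite graph, with $D=p\nu/2\ge1$. Call a vertex heavy if its degree exceeds $9D$. By the Chernoff bound, a binomial variable of mean at most $D$ exceeds $8D$ with probability at most $\exp(-8D)$. By Markov's inequality, there are more than $10\nu/D$ heavy vertices with probability at most $D\exp(-8D)\le\exp(-4D)$.

Let $B'$ be $B$ with the edges at heavy vertices deleted. An edge is deleted only if one of its endpoints has more than $8D$ other edges, so $\E\|B-B'\|_1\le pN\exp(-8D)$. Outside an event of probability $\nu^{-4}+\exp(-4D)$, the cited theorem gives $\|B'-\E B\|\le C\sqrt D\le\lambda/4$. Set $W=0$ on the exceptional event and $W=B'-\E B$ elsewhere. Since $pN\ge1$, we have $\E\|B-\E B\|_1^2\le C(pN)^2$. Cauchy--Schwarz now gives
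\[
\E\|B-\E B-W\|_1\le pN\exp(-8D)+CpN\big(\nu^{-2}+\exp(-2D)\big).
\]
The claim follows from $N\le\nu^2$ and $2D=p\nu$. \qed

\subsection{Proof of Theorem \ref{thm:main1}}
The running time was bounded in Section \ref{sec:opt}. Note that $p\nu\ge4d$. If $p\nu<2$ or $\log(2/\delta)>pN$, both bounds are trivial for large $C$, because the losses are at most one. Assume otherwise.

Let $\cF_e$ be generated by the data and the algorithm's randomness through step $e$. The variable $A_e$ has mean $pF_e\le p$ and is independent of everything computed before it is read. Also $|r_e|\le\min(1,A_e+p)$. Call an adapted sequence $(\xi_e)$ \emph{$b$-small} if
\[
|\xi_e|\le b(A_e+p)\qquad\text{and}\qquad\E[\xi_e\mid\cF_{e-1}]\le b\sqrt{p/N}.
\]
Under nonnegative linear combinations, the parameters $b$ combine linearly. The centered terms of a $b$-small sequence are bounded by $4b$ and have conditional variance at most $4b^2p$. By Freedman's martingale inequality and $\log(2/\delta)\le pN$, with probability at least $1-\delta$,
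\begin{equation}\label{eq:small}
\sum_e\xi_e\le Cb\sqrt{pN\log(2/\delta)} .
\end{equation}

\emph{Step 1: the inner learners.} We claim that for each $l$ there is a $4$-small sequence $\xi^l$ such that, for every $X$ with $\|X\|_\infty\le1$,
\begin{equation}\label{eq:inner}
\sum_er_e\phi_l(V_e)(X_e-\hat y_e^l)\le\lambda\|X\|_*+\E\Psi(Z)+\sum_e\xi_e^l .
\end{equation}
Drop the index $l$. Put $u_e=r_e\phi(V_e)$ and $\Phi_e=\E_Z\Psi(S_e+Z_{>e})$, so that $\Phi_0=\E\Psi(Z)$ and $\Phi_N=\Psi(S_N)$. The function $f_e$ is convex, $1$-Lipschitz and $\cF_{e-1}$-measurable. Thus $\Delta_e=\frac12(f_e(1)+f_e(-1))-f_e(0)$ lies in $[0,1]$. Bounding $f_e$ by its chords on $[-1,0]$ and $[0,1]$ gives
\[
\Phi_e=f_e(u_e)\le f_e(0)+y_eu_e+|u_e|\Delta_e .
\]
Convexity also gives $f_e(\pm2)-f_e(0)\ge2(f_e(\pm1)-f_e(0))$. Averaging over the entry $Z_e$, we get
\[
\Phi_{e-1}=(1-p)f_e(0)+\tfrac p2\big(f_e(2)+f_e(-2)\big)\ge f_e(0)+2p\Delta_e .
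\]
Since $|u_e|\le A_e+p$, it follows that $\Phi_e-\Phi_{e-1}\le\hat y_eu_e+\xi_e$, where
\[
\xi_e=(A_e-p)\Delta_e+(A_e+p)|\hat y_e-y_e| .
\]
We have $|\xi_e|\le3(A_e+p)$, and its conditional mean is at most $4p/\sqrt N$. So $\xi$ is $4$-small. Summing over $e$ and using $\Psi(S_N)\ge\sum_eu_eX_e-\lambda\|X\|_*$ proves \eqref{eq:inner}.

\emph{Step 2: the forecasts.} Let $W_e=\frac12\sum_{k=1}^2\exp\big(\eta\sum_{e'\le e}r_{e'}w_{e'}^k(V_{e'})\big)$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, we have $\log(W_e/W_{e-1})\le\eta\zeta_e$, where $\zeta_e=r_ew_e(V_e)+\eta r_e^2$. Hence
\begin{equation}\label{eq:outer}
\sum_er_ew_e^k(V_e)\le\sqrt{pN}\log2+\sum_e\zeta_e,\qquad k=1,2 .
\end{equation}
In each of the three cases that define $V_e$, we have $(F_e-V_e)w_e(V_e)\le1/N$. So $\zeta_e$ has conditional mean at most $p/N+2p\eta\le3\sqrt{p/N}$. Also $|\zeta_e|\le2(A_e+p)$, so $\zeta$ is $3$-small.

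\emph{Step 3: the general bound.} Take $T$ from Lemma \ref{lem:test}. By the definition of $w_e^2$,
\[
p(F_e-V_e)T_e(V_e)=(pF_e-A_e)T_e(V_e)+\Gamma r_ew_e^2(V_e)+\sum_{l\ge0}\alpha_lr_e\phi_l(V_e)(X_e^l-\hat y_e^l).
\]
The first term on the right has conditional mean zero and is $2$-small. Sum over $e$, and apply \eqref{eq:outer} and \eqref{eq:inner} to the other terms. For an $8\Gamma$-small sequence $\xi$ we obtain
\[
p\sum_e(F_e-V_e)T_e(V_e)\le\lambda t+\Gamma\big(\lambda\sqrt N+\E\Psi(Z)+\sqrt{pN}\big)+\sum_e\xi_e .
\]
Divide by $pN$. We have $\lambda/(p\sqrt N)=C_0/\sqrt d$, $1/(pN)\le(pN)^{-1/2}\le d^{-1/2}$ and $\exp(-p\nu)\le\exp(-4d)\le d^{-1/2}$. By Lemma \ref{lem:pot} and \eqref{eq:small}, with probability at least $1-\delta$,
\[
\frac1N\sum_e(F_e-V_e)T_e(V_e)\le C\cE_\delta .
\]
Since $\eps\le d^{-1/2}$, Lemma \ref{lem:test} yields \eqref{eq:main}, and on the same event
\begin{equation}\label{eq:master}
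\frac1N\sum_e|F_e-V_e|\,\mu_e(V_e)\le C\cE_\delta .
\end{equation}

\emph{Step 4: uniform exposure.} If $F=M$, use instead the identity
\[
p(M_e-V_e)^2=(pM_e-A_e)(M_e-V_e)+2r_ew_e^1(V_e)+r_e(M_e-\hat y_e^0).
\]
By \eqref{eq:outer} with $k=1$ and \eqref{eq:inner} with $l=0$, its sum over $e$ is at most $\lambda t+\E\Psi(Z)+2\sqrt{pN}$ plus the sum of an $11$-small sequence. Dividing by $pN$ and applying Lemma \ref{lem:pot} and \eqref{eq:small} gives \eqref{eq:uniform}. \qed

\subsection{Proof of Theorem \ref{thm:main2}}
The first claim is trivial if $p\nu<2$, if $\log(2/\delta)>pN$, or if $\eps>c/2$. Otherwise \eqref{eq:master} holds with probability at least $1-\delta$. Consider a misclassified entry $e=(i,j)$.

If $Y_e=1$, then $V_e\le c/2$, and $G_e(x)\ge c\ge V_e+\eps$ for $x\in(q_i,M_e]$. If $Y_e=0$, then $V_e>c/2$, and $G_e(x)=0\le V_e-\eps$ for $x\in[M_e,q_i]$. In both cases $|F_e-V_e|\ge c/2$ and $\mu_e(V_e)\ge|M_e-q_i|$. So \eqref{eq:master} gives the first claim. The second follows by counting separately the entries with $|M_e-q_i|<\gamma$. \qed

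\subsection{Proof of Theorem \ref{thm:lower}}
By transposing, assume $m\le n$. Let $k=\lfloor1/p\rfloor$, so that $k\le m$ because $pm\ge d\ge1$. Let
\[
r=\Big\lfloor\min\Big\{\frac t{4\gamma\sqrt{kn}},\frac mk\Big\}\Big\rfloor\ge1 .
\]
Split the first $rk$ rows into $r$ groups of $k$. A cell is the intersection of a group and a column. Let $Y$ equal an independent fair bit on each cell, and zero on the remaining rows. Set $M_{ij}=1-2\gamma+2\gamma Y_{ij}$. Then $M$ has margin $\gamma$ at the threshold $1-\gamma$. Since $Y$ has rank at most $r$,
\[
\|M\|_*\le\sqrt N+2\gamma\sqrt r\sqrt{rkn}\le t .
\]

Fix a cell, and condition on the data outside it and on the estimator's randomness. For each value of the bit, the probability that the cell has this value and shows no one is at least $\frac12(1-p)^k\ge\frac18$. On both events the estimator returns the same number $x$ at a given entry of the cell. Its expected squared error there is at least $\frac18(x^2+(1-x)^2)\ge\frac1{16}$. The total Bayes risk is therefore at least
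\[
\frac{rkn}{16}\ge\frac1{32}\min\Big\{\frac{t\sqrt{kn}}{4\gamma},N\Big\}.
\]
Now use $kn\ge\nu/(4p)$ and divide by $N$.

In the non-deterministic setting, take the same matrices $M$, with $a_i(x)=I(x>1-\gamma)$ and $b_j=1$. Then $F$ is the binary matrix above, $L_{ij}\le1/\gamma$, and $A$ has the same law. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}
We include the standard analysis of the forecaster. Put $z_e=\sum_{e'\le e}A_{e'}x_{e'}$ and $\ell_e=x_e^T\Sigma_e^{-1}x_e\in[0,1)$. The Sherman--Morrison formula gives $\Sigma_{e-1}^{-1}=\Sigma_e^{-1}+\Sigma_e^{-1}x_ex_e^T\Sigma_e^{-1}/(1-\ell_e)$. Hence
\[
z_e^T\Sigma_e^{-1}z_e\le z_{e-1}^T\Sigma_{e-1}^{-1}z_{e-1}-\hat P_e^2+2A_e\hat P_e+A_e\ell_e .
\]
Sum over $e$, and use $-z_N^T\Sigma_N^{-1}z_N\le u^T\Sigma_Nu-2u^Tz_N$ with $u$ the $k$th coordinate vector. This gives
\[
\sum_e(\hat P_e^2-2A_e\hat P_e)\le\sum_e(x_{e,k}^2-2A_ex_{e,k})+\frac1N+\sum_eA_e\ell_e .
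\]
Since $\ell_e\le\log(\det\Sigma_e/\det\Sigma_{e-1})$ and $\|x_e\|^2\le2$, we have $\sum_e\ell_e\le C\log^2(2N)\le C\nu$. The variable $A_e$ is independent of $(x_e,\hat P_e,\ell_e)$, and $d\ge1$ implies $p\ge1/N$. Taking expectations and completing the squares,
\[
\E\|\hat P-pF\|_F^2\le\E\sum_e(x_{e,k}-pF_e)^2+Cp\nu .
\]
Choose $k$ with $p'=2^{-k}\in[p,2p)$. Model \eqref{eq:model} holds with $p'$ and $(p/p')g_i$ in place of $p$ and $g_i$, and the slopes do not increase. Integrating \eqref{eq:main} over $\delta$ bounds the first term on the right by $Cp^2NL\cE$. The second term is $Cp^2N/d\le Cp^2N\cE$. This proves the first claim.

For the second claim, $L_{ij}\le1/\gamma$. Put $\Delta=\|\hat P-pF\|_F^2/p^2$. The matrix $pF$ is a candidate for $Q$, so $\|Q-pF\|_F^2\le4p^2\Delta$. Let $\vartheta$ be the parameter of $Q$. If $\vartheta\le cp/2$, each one of $Y$ contributes at least $c^2p^2/4$ to this squared norm, so $s\le16\Delta/c^2$. Otherwise each misclassified entry contributes at least $c^4p^2/4$, so $NR(\hat Y)\le16\Delta/c^4$. Take expectations and apply the first claim. \qed

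\subsection{Proof of Theorem \ref{thm:arb}}
\emph{Part (i).} We may assume $p\nu\ge2$, since otherwise the bound is trivial. The matrix $M$ is feasible in \eqref{eq:cover} and $\varphi(M_e)=Y_e$. By optimality,
\[
\sum_{Y_e=0}\varphi(\hat X_e)\le\sum_{Y_e=1}(1-\varphi(\hat X_e))=:\Lambda .
\]
A misclassified entry has $|\varphi(\hat X_e)-Y_e|\ge1/2$, so $NR(\hat Y)\le4\Lambda$.

Couple $A$ with independent Bernoulli$(p)$ variables $B_e$ so that $A_e\ge B_eY_e$. The constraints in \eqref{eq:cover} give $p\Lambda=\sum_{Y_e=1}(p-B_e)(1-\varphi(\hat X_e))$. Let $s_e$ be independent random signs, and take suprema over $X\in[0,1]^{m\times n}$ with $\|X\|_*\le t$. The function $\varphi$ is $1/(2\gamma)$-Lipschitz, so symmetrization and the contraction inequality give
\[
p\,\E\Lambda\le2\,\E\sup_X\sum_{Y_e=1}s_eB_e(1-\varphi(X_e))\le\frac1\gamma\,\E\sup_X\sum_{Y_e=1}s_eB_eX_e .
\]
By Jensen's inequality, adding the centered terms with $Y_e=0$ can only increase the right side. The matrix $(2s_eB_e)$ has the law of $Z$. Thus $p\,\E\Lambda\le(\lambda t+\E\Psi(Z))/(2\gamma)$, and Lemma \ref{lem:pot} finishes the proof.

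\emph{Part (ii).} The predicate $\chi$ is not constant. After complementing it if necessary, $\chi(0,\dots,0)=0$. For $z\in\{0,1\}^{2k}$, let $\bar\chi(z)$ be the average of $\chi(z_I)$ over all $k$-tuples $I$ of distinct positions. Write $|z|$ for the Hamming weight. Then $\bar\chi(z)>0$ exactly when $|u|\le|z|\le|u|+k$ for some $u\in\chi^{-1}(1)$. All these intervals contain $k$. So the condition reads $u_-\le|z|\le u_+$, for integers $1\le u_-\le u_+\le2k$. Every positive value of $\bar\chi$ is at least $p:=(2k)^{-k}$.

We define a planted instance. Draw independent uniform $x^1,\dots,x^n\in\{0,1\}^D$, and independent uniform $2k$-tuples $I_1',\dots,I_n'$ of distinct elements of $[D]$. Put $z^{ij}=x^i_{I_j'}$ and
\[
M_{ij}=\tfrac12+\kappa\big(|z^{ij}|-u_-+\tfrac12\big)\big(u_++\tfrac12-|z^{ij}|\big),\qquad\kappa=\frac1{2(2k+1)^2}.
\]
Then $M\in[0,1]^{n\times n}$ has margin $\gamma=\kappa/4$ at $q=1/2$, and $Y_{ij}=I(\bar\chi(z^{ij})>0)$. The matrix $(|z^{ij}|)$ has rank at most $D$. So $M$ has rank at most $1+D+D^2\le3\sqrt n$, and $\|M\|_*\le2n^{5/4}$. With $\omega_{ij}=\max(p,\bar\chi(z^{ij}))$, the entry $A_{ij}$ is Bernoulli with mean $\bar\chi(z^{ij})$. Each entry of $Y$ is zero with probability at least $4^{-k}$.

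In the null instance, $M$ is all ones and every exposure is $1/2$. Then $Y$ has no zeros and $A$ consists of fair bits. Both instances belong to the stated class.

Suppose a polynomial-time estimator has worst-case risk below $c_1=4^{-k}/3$ for infinitely many $n=D^4$. Consider the test that runs it and accepts if a uniformly chosen entry of $\hat Y$ is zero. For these $n$, the test accepts the planted instance with probability at least $2c_1$ and the null instance with probability at most $c_1$.

Now take a challenge $(I_j,y_j)_{j\le n}$ from Assumption \ref{as:prg}. Place the elements of $I_j$ at uniformly random distinct positions of a $2k$-tuple $I_j'$. Fill the other positions with uniformly random distinct unused indices. Then $I_j'$ is uniform, and the positions of $I_j$ are uniform and independent of $I_j'$. Choose $i\in[n]$ uniformly and build $A$ as follows:
\begin{itemize}
\item rows before $i$ are generated as in the planted instance, with fresh secrets;
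\item row $i$ is $(y_j)_{j\le n}$;
\item rows after $i$ are fair bits.
\end{itemize}
If $y_j=\chi(x_{I_j})$, this is the hybrid with $i$ planted rows. If the $y_j$ are fair bits, it is the hybrid with $i-1$ planted rows. By telescoping over $i$, applying the test to $A$ distinguishes the two cases with advantage at least $c_1/n$. This contradicts Assumption \ref{as:prg}. \qed

\end{document}
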